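# Conformal Prediction on Growing Graphs without Exchangeability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal prediction (CP) for inductive node classification calibrates on early nodes and predicts on later ones. Existing guarantees rely on an exchangeable arrival order, control of the shift, or continuing label feedback. We show that none of these is needed when the graph grows by local rules that do not read a clock. The rules may be unknown and may depend on the labels, as in contagion or preferential attachment with homophily. One weighted quantile attains coverage $1-\alpha$ up to a polynomially small error, for arbitrary scores and at all prediction times simultaneously. With $N$ nodes and a horizon of $T$ labelled periods, the optimal error is $N^{-\exp(-\Theta(T))}$ for large $T$. A calibration set therefore lasts for $\Theta(\log\log N)$ periods, and no method can make it last longer.

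## 1 Introduction

A graph neural network (GNN) is often deployed on a graph that keeps growing after its labels were collected. CP turns its outputs into sets meant to contain the true label with probability $1-\alpha$. On a fixed graph, a random calibration set is enough for this (Huang et al., 2023; Zargarbashi et al., 2023).

Zargarbashi & Bojchevski (2024) study growing graphs. Their NodeEx CP recomputes the calibration scores on the current graph and is valid when nodes arrive in uniformly random order. Their EdgeEx CP adds degree weights, intended for edges that arrive in uniformly random order. They leave open how to obtain coverage under neither assumption.

This case matters because arrival order is rarely random. Early nodes become hubs, friends recruit friends, and some classes join sooner than others. Both the structure and the labels then shift by unknown amounts.

We replace exchangeability with an assumption on the mechanism of growth: nodes interact in small groups, at bounded rates, by rules that stay fixed over time. Such rules can produce a large shift, but we show that they cannot produce an abrupt one. The shift can therefore be extrapolated from the calibration nodes. We define time-extrapolated (TimeEx) CP and prove that

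1. its coverage is within a polynomially small error of $1-\alpha$ for every such process, with no locality or stability condition on the GNN;
2. the guarantee holds simultaneously over prediction times, arrival cohorts and subgroups; and
3. the form of the rate and the $\log\log N$ horizon are optimal among all procedures.

The same method covers node- and edge-exchangeable sequences. The latter also need a new argument, since EdgeEx CP can have coverage close to zero (Appendix B).

## 2 Background: Conformal Prediction and Inductive GNNs

There are $N$ potential nodes. At time $t$, a state $X_t$ determines the graph $\mathcal G_t$, its features and its labels. Node $v$ arrives at time $\tau_v$, with $\tau_v=0$ for the initial training graph. The *calibration nodes* are those with $\tau_v\in(0,1]$, and no later label is revealed. Predictions are made up to a horizon $T>1$.

**Tasks.** A *task* consists of

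- a conformity score $s(v,y\mid X_t)$;
- a subgroup $\mathcal A(X_t)$ of the present nodes, for instance all of them; and
- a cohort, which is an interval $I\subseteq(1,T]$ of arrival times.

The user computes the score and the subgroup from the current graph. Formally they are arbitrary measurable functions of the state, so GNNs of any depth and graph transformers are allowed. They may also depend on $X_0$ and on independent noise, on which we condition. They do not read timestamps or membership in the calibration set. We assume that the true-label scores $s_v=s(v,y_v\mid X_t)$ have no ties.

At a prediction time $T'\in[\sup I,T]$ we evaluate the $m$ nodes of
$$\mathcal V_{\rm eval}=\{v\in\mathcal A(X_{T'}):\tau_v\in I\}.$$
A threshold $q$ gives the sets $\mathcal C_q(v)=\{y:s(v,y\mid X_{T'})\ge q\}$. These miss
$$\mathrm{Miss}(q)=\#\{v\in\mathcal V_{\rm eval}:s_v<q\}$$
nodes. The goal is $\mathrm{Miss}\approx\alpha m$.

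**Exchangeable sequences.** Fix a simple final graph. Give its non-initial nodes, or its non-initial edges, independent uniform times in $[0,T]$, and call them *updates*. A node arrives with the first update that contains it, and $X_t$ is the set of updates so far. These are the node- and edge-exchangeable sequences of Zargarbashi & Bojchevski (2024), conditioned on the final graph and written in continuous time.

## 3 Inductive GNNs under Local Growth

Each node carries a state in an arbitrary measurable space. The state records whether the node has joined. It may also hold features, a label, a list of edges and hidden variables. We let $X_t$ be the vector of all $N$ states. The law of $X_0$ is arbitrary.

**Definition 1 (Local growth).** Every nonempty node set $Z$ has an independent Poisson clock of rate $\lambda_Z\ge0$. When it rings, a Markov kernel $J_Z$ resamples the states in $Z$ as a function of those states. Joining is irreversible. The process is *$K$-local* if at most $K$ nodes join at any ring, and there are $\kappa\in(0,1]$ and $\Lambda\ge1$ with $4\Lambda/\kappa\le K$ such that
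$$\sum_{Z\ni v}\lambda_Z\,e^{3\kappa|Z|}\le\Lambda\qquad\text{for every node }v.\tag{1}$$

The rates and kernels are unknown to the user and need no symmetry. Examples include label-dependent arrival rates, contagion on a bounded-degree contact network, and random mixing in which each pair meets at rate $1/N$. Edges may be deleted and features may change.

**Hubs.** Condition (1) bounds how often a node interacts. It does not bound its degree, because a newcomer can learn the name of a hub from a third node.

**Proposition 1.** *Fix an integer $r\ge1$, $a>0$ and $c\in(0,1/2]$. Start from any graph on at least $cN$ nodes, each with $r$ out-edges. Let every other node $v$ join at rate 1 and draw $r$ targets independently, choosing a present node $u$ with probability proportional to*
$$(\mathrm{indeg}(u)+a)\,\chi(v,u).$$
*Here $\chi\in[c,1]$ is any function of the fixed features and labels of $v$ and $u$. This process is $K$-local, with $K$ depending only on $r$ and $c$.*

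The case $a=r$, $\chi=1$ is the Barabási–Albert rule. A general $\chi$ adds fitness and homophily.

## 4 Conformal Prediction for Local Graph Sequences

### 4.1 Coverage

TimeEx CP gives a calibration node the signed weight $w(\tau_v)$. The function $w$ is defined in Section 5 and depends only on $N$, $K$ and $I$. Let $\mathcal V_{\rm cal}$ be the calibration nodes in the subgroup. The threshold is
$$\hat q=\min\Big\{s_v:\ v\in\mathcal V_{\rm cal},\ \sum_{u\in\mathcal V_{\rm cal}:\,s_u\le s_v}w(\tau_u)>\alpha m\Big\},\qquad\min\emptyset=\infty.\tag{2}$$

**Theorem 1.** *There is an absolute constant $N_0$ such that the following holds for $N\ge N_0$, $K\ge8$ and $T>1$. Let the graph sequence be $K$-local, node-exchangeable or edge-exchangeable. Fix a family of at most $\exp(N^{1/3})$ tasks. With probability at least $1-\exp(-N^{1/3})$,*
$$\big|\mathrm{Miss}(\hat q)-\alpha m\big|\le KT\,N^{1-\gamma},\qquad\gamma=\frac{e^{-6KT}}{128},$$
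*simultaneously for all tasks in the family, all prediction times $T'\in[\sup I,T]$ and all $\alpha\in(0,1)$.*

If a constant fraction of the nodes is evaluated, the realized coverage is $1-\alpha\pm O(N^{-\gamma})$. Since the statement is simultaneous, the user may choose the time, the task and the level after inspecting the prediction sets.

All proofs are in Appendix A. The idea is as follows. Let $L$ be the generator, $\mu$ the initial law, and $Q_v$ the part of $L$ in which $v$ joins. The joint density of $\tau_v=t$ and the final state is
$$\mu\,e^{tL}Q_v\,e^{(T-t)L}.$$
Differentiating in $t$ replaces $Q_v$ by the commutator $[L,Q_v]$, in which all interactions away from $v$ cancel. As a result, the $j$-th derivative has total variation at most $j!K^{j+1}$. The arrival density thus stays analytic after weighting by *any* bounded function of the final graph, such as $\mathbf 1[s_v<q]$. The weights continue this density from the labelled period to $I$.

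This controls only the bias. For the fluctuations, we have no independence to use once we condition on the final graph. We instead bound a generating function of all arrival times, by a conjugation that performs the extrapolation for all nodes at once.

### 4.2 The prediction horizon

Coverage alone admits no lower bound, since one can always return every label. We therefore also account for set size. Define the *error* $\mathrm{err}$ of arbitrary prediction sets as the smallest $\varepsilon\ge0$ such that

- they miss at most $\alpha m+\varepsilon N$ evaluated nodes, and
- their total size is at most that of $\mathcal C_q$, for every $q$ with $\mathrm{Miss}(q)<\alpha m-\varepsilon N$.

Threshold sets are nested, so on the event of Theorem 1 TimeEx CP has $\mathrm{err}\le KTN^{-\gamma}$.

**Theorem 2.** *Let $\alpha\in(0,1/3]$, $T\ge60$ and $N\ge N_1(\alpha)$. Evaluate all nodes that arrive in $(1,T]$. Consider any procedure that sees the whole history except the labels of nodes absent at time 1. There are a $500$-local process with two labels and a score for which*
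$$\mathbb E[\mathrm{err}]\ \ge\ c_0\,\alpha\,N^{-160\cdot2^{-T/6}},$$
*where $c_0>0$ is an absolute constant.*

Fix $K\ge500$ and $\alpha\le1/3$. By Theorems 1 and 2, the minimax expected error over $K$-local processes is $N^{-\exp(-\Theta(T))}$ for large $T$, up to the displayed prefactors. It tends to zero if $T\le(\log\log N)/(7K)$. It is bounded away from zero if $T\ge9\log\log N$.

## 5 Time-Extrapolated CP

Set
$$k=\lceil(\log N)/64\rceil,\qquad h=\frac1{1000K},\qquad\nu(t)=k\,e^{-6K(t-1)}.$$
For $t\ge1$, define
$$\Psi_0=\mathbf 1_I,\qquad\Psi_j(t)=\int_t^\infty\Psi_{j-1}(x)\,\mathbf 1[j\le\nu(x)]\,dx\quad(j\ge1).\tag{3}$$
The weight $w$ vanishes outside $[1-h,1]$. On that interval it is the unique polynomial of degree less than $2k$ such that
$$\int_{1-h}^1wP=\sum_{j=1}^k\Psi_j(1)\,P^{(j-1)}(1)\qquad\text{for all polynomials }P\text{ of degree}<2k.\tag{4}$$
Equation (3) moves the cohort back to time 1 by a Taylor expansion whose order grows along the way. Equation (4) estimates the required derivatives from the last labelled arrivals. Given $w$, a prediction takes one GNN evaluation and one sort.

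**Unknown $K$.** A $K$-local process is also $K'$-local for every $K'\ge K$. Running the method with $\max(8,\sqrt{\log\log N})$ in place of $K$ gives error $\exp(-(\log N)^{1-o(1)})$ for every fixed locality constant and horizon. The user then needs no knowledge of the growth model.

**Prediction soon after arrival.** Split $(1,T]$ into $\lceil N^{\gamma/2}\rceil$ equal cohorts and predict each one when it closes. For fixed $K$ and $T$, both the delay and the total error are $O(N^{-\gamma/2})$.

**Limitations.** The guarantee is approximate, unlike that of NodeEx CP under node exchangeability. Our constants are far too large for practical use: the results settle what is possible and at what rate, and we report no experiments. Coverage holds for cohorts and subgroups in the fixed family, and not for individually hand-picked nodes. Finally, the growth may not react to external time or to the published prediction sets.

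## 6 Conclusion

Local rules that stay fixed over time can replace exchangeability in inductive conformal prediction. They force arrival times to be analytic relative to every function of the graph, so one weighted quantile corrects an unknown shift in both structure and labels. The correction lasts for order $\log\log N$ labelled periods. Beyond that, new labels are necessary in the worst case.

## A Proofs

### A.1 The weights

Put $\Psi=\mathbf 1_I-w$, with $\Psi(\infty)=0$. Let
$$U=e^{14k},\qquad\delta=e^{1-\nu(T)/2}\le eN^{-\gamma}.$$

**Lemma 1.** *There are functions $\Psi_0=\Psi,\Psi_1,\dots,\Psi_{2k}$ supported in $[1-h,\sup I]$, Lipschitz on $\mathbb R$ for $j\ge1$, with the following property. Put $\Psi_{2k+1}=0$ and $\varphi_j=\Psi_j+\Psi_{j+1}'$. Then*
$$j!K^j|\Psi_j|\le U\ \text{ everywhere},\qquad\sum_{j=0}^{2k}j!K^j|\varphi_j|\le\delta\ \text{ almost everywhere}.$$

*Proof.* **On $(1,T]$.** Use (3). These functions are nonnegative, and $\Psi_j(t)=0$ when $j>\nu(t)$. Let
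$$F=1+\sum_{j\ge1}j!(eK)^j\Psi_j.$$
Then $F(T)=1$. Since $\Psi_0\le1$, equation (3) gives $-F'\le eK\nu F$. Hence
$$F(t)\le\exp\Big(eK\int_t^T\nu\Big)\le e^{\nu(t)/2}.\tag{5}$$
This proves the first bound. Next, $\varphi_j(t)=\Psi_j(t)\mathbf 1[j+1>\nu(t)]$ vanishes unless $j=\lfloor\nu(t)\rfloor$. For that $j$,
$$j!K^j\varphi_j(t)\le e^{-j}F(t)\le e^{1-\nu(t)/2}\le\delta.$$

**On $[1-h,1]$.** Here $\Psi_0=-w$. For $1\le j\le2k$, set $\Psi_j(t)=\Psi_j(1)+\int_t^1\Psi_{j-1}$. Explicitly,
$$\Psi_j(t)=\sum_{i=1}^{\min(j,k)}\Psi_i(1)\frac{(1-t)^{j-i}}{(j-i)!}-\int_t^1w(x)\frac{(x-t)^{j-1}}{(j-1)!}\,dx.\tag{6}$$
Applying (4) to $P(x)=(x-1+h)^{j-1}/(j-1)!$ gives $\Psi_j(1-h)=0$. So the extension by zero is Lipschitz. By (5),
$$M:=\sum_{j=1}^kj!\,\Psi_j(1)\,h^{-j}\le(eKh)^{-k}e^{k/2}\le1000^k.$$

The Legendre polynomials of $[1-h,1]$ are
$$p_i(t)=\sum_{l=0}^i\binom il\binom{i+l}l\Big(\frac{t-1}h\Big)^l.$$
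They satisfy $|p_i|\le1$, $\int p_i^2=h/(2i+1)$ and $|p_i^{(l)}(1)|\le l!\,8^ih^{-l}$. By (4), $|\int wp_i|\le8^ihM$. Expanding $w$ in this basis gives
$$|w|\le(2k)^28^{2k}M\le256^kM.$$
Now (6) yields $j!|\Psi_j|\le h^j(2^j+256^k)M$. Therefore, for $0\le j\le2k$,
$$j!K^j|\Psi_j|\le2\cdot256^k\cdot1000^{k-j}\le U.$$
On this interval $\varphi_j=0$ for $j<2k$, and $\varphi_{2k}=\Psi_{2k}$. For $j=2k$ the middle expression is $2\,(0.256)^k\le e^{1-k/2}\le\delta$. ∎

### A.2 Local operators

Put $\theta=N^{-1/2}$. Consider power series in commuting variables $z_1,\dots,z_N$ whose coefficients are finite signed measures on the state space. Those with finite norm
$$\Big\|\sum_{\mathbf a}z^{\mathbf a}\mu_{\mathbf a}\Big\|=\sum_{\mathbf a}\theta^{|\mathbf a|}\|\mu_{\mathbf a}\|_{\rm TV}$$
form a Banach space, in which probability measures have norm 1. Operators act on the right. A sub-Markov kernel has norm at most 1, and multiplication by $z_v$ has norm $\theta$.

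An operator *acts on $Z$* if it is a polynomial in the variables $z_v$ and in kernels that read and change only states in $Z$. By Fubini's theorem, operators acting on disjoint sets commute.

Suppose $O$ is given as a sum $\sum_{Z\ne\emptyset}O_Z$, where $O_Z$ acts on $Z$. For $\beta\ge0$ put
$$|O|_\beta=\max_v\sum_{Z\ni v}e^{\beta|Z|}\|O_Z\|.$$
Then $\|O\|\le N|O|_0$. Write $\mathrm{ad}_OO'=[O,O']=OO'-O'O$, and assign each term $[O_Z,O'_{Z'}]$ to $Z\cup Z'$. These norms and the next estimate are standard for quantum spin systems (see Abanin et al., 2017).

**Lemma 2.** *For $\beta>\beta'\ge0$ and $n\ge1$,*
$$|\mathrm{ad}_O^nO'|_{\beta'}\le n!\,\Big(\frac{4|O|_\beta}{\beta-\beta'}\Big)^n|O'|_\beta.$$

*Proof.* Only intersecting pairs $Z,Z'$ contribute to $[O,O']$. Fix $v$. The pairs with $v\in Z$ contribute at most
$$2\sum_{Z\ni v}|Z|\,e^{\beta'|Z|}\|O_Z\|\,|O'|_{\beta'}\le\frac{2|O|_\beta|O'|_\beta}{e(\beta-\beta')}.$$
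The same holds for the pairs with $v\in Z'$. Apply the resulting bound $n$ times with steps $(\beta-\beta')/n$, and use $(n/e)^n\le n!$. ∎

### A.3 An exponential moment bound

**Lemma 3.** *In the setting of Theorem 1, suppose $KT\le\log\log N$. Fix $T'\in[\sup I,T]$ and any measurable functions $f_v$ of the whole state with values in $[-1,1]$. Then*
$$\mathbb E\exp\Big(\theta\sum_vf_v(X_{T'})\Psi(\tau_v)\Big)\le\exp\big(\theta NKT\delta/4+N^{0.45}\big).$$

*Proof for local growth.*

**Step 1: a generating function.** Let $J_{Z,v}$ be $J_Z$ restricted to the transitions in which $v$ joins. Put
$$L=\sum_Z\lambda_Z(J_Z-\mathrm{Id}),\qquad Q=\sum_Z\lambda_Z\sum_{v\in Z}z_vJ_{Z,v}.$$
The total rate is at most $N\Lambda$. So $L$ is bounded, and $e^{tL}$ is a contraction for $t\ge0$. Define a polynomial with measure coefficients by
$$G_t(B)=\mathbb E\Big[\mathbf 1[X_t\in B]\prod_{\text{ring times }x\le t}\Big(1+\Psi(x)\sum_{v:\tau_v=x}z_v\Big)\Big].$$
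A ring of $Z$ at time $t$ acts on it by $J_Z+\Psi(t)\sum_{v\in Z}z_vJ_{Z,v}$. The forward equation is therefore
$$G_t'=G_t\,(L+\Psi(t)Q),\qquad\|G_0\|=1.$$
Substitute $z_v=\theta f_v(X_{T'})$ and bound each monomial separately. This gives
$$\mathbb E\prod_{x\le T'}(1+Y_x)\le\|G_{T'}\|,\qquad Y_x=\theta\,\Psi(x)\sum_{v:\tau_v=x}f_v(X_{T'}).\tag{7}$$
The right side does not involve the functions $f_v$. This is why the score can be arbitrary.

**Step 2: commutators.** Let $Q_j=\mathrm{ad}_L^jQ$. By (1),
$$|Q|_{2\kappa}\le\theta\Lambda/\kappa\le\theta K/4.$$
Inside a commutator, $L$ can be replaced by $\sum_Z\lambda_ZJ_Z$, whose norm $|\cdot|_{2\kappa}$ is at most $\Lambda$. Lemma 2 then gives
$$|Q_j|_\kappa\le\theta\,j!\,K^{j+1}/4.\tag{8}$$

**Step 3: conjugation.** Put
$$R(t)=\sum_{j=0}^{2k-1}\Psi_{j+1}(t)\,Q_j,\qquad\widetilde G_t=G_t\,e^{R(t)}.$$
The function $R$ is Lipschitz and $R(0)=R(T')=0$, so $\widetilde G$ and $G$ agree at both ends. We use the identities
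$$e^{-R}Oe^R=\sum_{n\ge0}\frac{(-\mathrm{ad}_R)^nO}{n!},\qquad e^{-R}(e^R)'=\sum_{n\ge0}\frac{(-\mathrm{ad}_R)^nR'}{(n+1)!}.$$
They give $\widetilde G_t'=\widetilde G_t(L+W(t))$ almost everywhere, where
$$W=\sum_{n\ge0}(-\mathrm{ad}_R)^n\Big(\frac{\Psi Q}{n!}+\frac{[L,R]+R'}{(n+1)!}\Big).$$
The term with $n=0$ is
$$\Psi Q+[L,R]+R'=\sum_{j=0}^{2k}\varphi_jQ_j.\tag{9}$$
By Lemma 1 and (8), its operator norm is at most $\theta NK\delta/4$.

Put $g=\theta KUk$. By Lemma 1, (8) and (9), each of $R$, $\Psi Q$ and $[L,R]+R'$ has norm $|\cdot|_\kappa$ at most $g$. Since $U^2\le e^{28}N^{7/16}$, we have $Kg\le1/2$ for $N\ge N_0$. Apply Lemma 2 with $\beta=\kappa$ and $\beta'=0$, and use $4/\kappa\le K$. The terms with $n\ge1$ have total operator norm at most
$$N\sum_{n\ge1}\Big(1+\frac1{n+1}\Big)(Kg)^ng\le3NKg^2.$$
Because $e^{tL}$ is a contraction, Duhamel's formula and Grönwall's inequality yield
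$$\|G_{T'}\|\le\exp\Big(\int_0^{T'}\|W\|\Big)\le\exp\big(\theta NKT\delta/4+3TK^3k^2U^2\big).$$

**Step 4: conclusion.** At most $K$ nodes join at each ring. Hence $|Y_x|\le\theta UK\le1/2$ and $\sum_xY_x^2\le\theta^2U^2KN=KU^2$. For $|y|\le1/2$ we have $e^y\le(1+y)e^{y^2}$. The lemma now follows from (7), since $3TK^3k^2U^2+KU^2\le N^{0.45}$ for $N\ge N_0$.

*Proof for exchangeable sequences.* Condition on $X_{T'}$. The $f_v$ are now constants, and the updates so far have independent uniform times in $[0,T']$.

A non-initial node contained in $d\ge1$ of these updates has arrival density
$$\rho(t)=-\frac{\partial}{\partial t}(1-t/T')^d.$$
For $t\in[1/2,T']$, the function $(1-z/T')^d$ is bounded by 1 on the disc of radius $1/2$ about $t$. Cauchy's estimate and $K\ge8$ give
$$|\rho^{(j)}(t)|\le(j+1)!\,2^{j+1}\le j!K^{j+1}/4.$$
Repeated integration by parts with Lemma 1 yields
$$|\mathbb E\Psi(\tau_v)|=\Big|\sum_j\int\varphi_j\,\rho^{(j)}\Big|\le KT\delta/4.$$
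All other nodes have $\Psi(\tau_v)=0$.

We use an inequality of Finner (1992). If $H_v\ge0$ are functions of independent variables, and each variable enters at most two of them, then $\mathbb E\prod_vH_v\le\prod_v(\mathbb EH_v^2)^{1/2}$. Take $H_v=e^{\theta f_v\Psi(\tau_v)}$ and apply Hoeffding's lemma to each factor. The result is $\exp(\theta NKT\delta/4+U^2)$, which suffices. ∎

### A.4 Proof of Theorem 1

If $KT>\log\log N$, then $KTN^{1-\gamma}\ge N$ and there is nothing to prove. Assume otherwise.

Fix a task and a time $T'$. Sort the subgroup by true-label score. Let $D$ be the largest absolute value of $\sum_v\Psi(\tau_v)$ over the prefixes of this order. Membership in the $i$-th prefix is a function of $X_{T'}$. Lemma 3, Markov's inequality and a union bound over prefixes and signs give
$$\mathrm{Prob}\big[D>NKT\delta/4+2N^{0.95}\big]\le2N\exp(-N^{0.45}).\tag{10}$$
For $N\ge N_0$, the bound on $D$ in (10) is at most $KTN^{1-\gamma}$.

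Next, cover $[\sup I,T]$ by a grid of mesh at most $\eta=\exp(-2N^{1/3})$ that contains both endpoints. The probability that two rings, or two updates, fall within $\eta$ of each other is at most $K^2N^4T\eta$. Outside this event, every state visited during the interval is also the state at a grid point. The quantity $D$ depends on $T'$ only through that state. A union bound over tasks and grid points shows that $D\le KTN^{1-\gamma}$ for all tasks and times, with probability at least $1-\exp(-N^{1/3})$.

It remains to show that $|\mathrm{Miss}(\hat q)-\alpha m|\le D$ for every $\alpha$. In each prefix, the number of evaluated nodes and the total calibration weight differ by at most $D$.

- By (2), the weight strictly below $\hat q$ is at most $\alpha m$. Hence $\mathrm{Miss}(\hat q)\le\alpha m+D$.
- If $\hat q<\infty$, the weight up to and including $\hat q$ exceeds $\alpha m$, and no evaluated node has score $\hat q$. Hence $\mathrm{Miss}(\hat q)\ge\alpha m-D$.
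- If $\hat q=\infty$, then $\mathrm{Miss}(\hat q)=m\ge\alpha m$. ∎

### A.5 Proof of Theorem 2

We build a population that stays hidden during calibration and partly arrives by time $T$.

**Part 1: the process.** Let $d$ be the least integer with $2^d-1\ge5\log N$, so that $2^d\le11\log N$. Arrange between $N/3$ and $N/2$ nodes into complete binary trees with $d$ levels. All nodes start absent. Those outside the trees join independently at rate 1. Each tree node has two clocks of rate 1.

- When its first clock rings, it becomes *ready* if all its children are ready. A leaf becomes ready unconditionally.
- When its second clock rings, it joins if its parent has joined. A root joins if it is ready.

Each interaction involves at most three nodes, and each node takes part at total rate at most 5. With $\kappa=1/9$ and $\Lambda=5e$, the process is $500$-local.

A tree has no arrival until all of its first clocks have rung. The probability that some tree node arrives by time 1 is thus at most
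$$N(1-e^{-1})^{5\log N}\le1/N.$$

Each tree passes through two independent phases, becoming ready and then joining. The length of each phase is the largest sum of independent $\mathrm{Exp}(1)$ waiting times along a root-to-leaf path. Put $j=\min(d,\lfloor(T-2)/6\rfloor)$.

In each of the $2^{d-j}$ bottom subtrees with $j$ levels, Chernoff's bound shows that all path sums are at most $3j$ with probability at least
$$1-2^{j-1}\cdot2^je^{-3j/2}\ge1/2.$$
There are $2^{d-j-l}$ nodes lying $l\ge1$ levels above these subtrees. Each waits at most $2^{-l}$ with probability at least $2^{-l-1}$. Since $\sum_{l\ge1}(l+1)2^{-l}=3$, a phase lasts at most $3j+1$ with probability at least $2^{-4\cdot2^{d-j}}$.

Let $m'$ be the number of tree nodes present at time $T$. As $6j+2\le T$,
$$\mathbb E\,m'\ge\frac N3\,2^{-8\cdot2^{d-j}}\ge\frac{2^{-8}}3\,N^{1-\gamma'},\qquad\gamma'=160\cdot2^{-T/6}<\frac14.\tag{11}$$

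**Part 2: two labelings.** Give every node an independent uniform feature $\xi_v\in(0,1)$. Use the scores $s(v,0)=1+\xi_v$ and $s(v,1)=\xi_v$. Under $P_0$, all labels are independent fair bits. Under $P_1$, the tree nodes have label 0 instead.

Condition on the clocks. Suppose that no tree node arrives by time 1 and that $\alpha m'\ge20\sqrt N$. The observations then have the same law under $P_0$ and $P_1$. Let $S$ be the total size of the returned sets. Put $\varepsilon=\alpha m'/(4N)$ and
$$E=\{S\le2(1-\alpha)m-\tfrac34\alpha m'\}.$$

Under $P_1$, take the threshold $q=2\alpha(1+m'/(2m))\le1$. Its expected number of misses is
$$q(m-m')/2\le\alpha m-\alpha m'/2.$$
Its expected total size is $2(1-\alpha)m-\alpha m'$. Both variances are at most $N/4$. By Chebyshev's inequality, with probability at least $0.9$ it misses fewer than $\alpha m-\varepsilon N$ nodes and obeys the size bound in $E$. In that case $\mathrm{err}\le\varepsilon$ forces $E$. Hence
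$$P_1[\mathrm{err}>\varepsilon]\ge0.9-P_1[E].$$

Under $P_0$, given the observations and the returned sets, the number of misses has mean $m-S/2$ and variance at most $N/4$. On $E$ this mean is at least $\alpha m+3\alpha m'/8$. Hence
$$P_0[\mathrm{err}>\varepsilon]\ge P_0[E]-0.1.$$

Since $P_0[E]=P_1[E]$, these two probabilities sum to at least $0.8$. Averaging over the clocks gives
$$\mathbb E_0[\mathrm{err}]+\mathbb E_1[\mathrm{err}]\ge\frac\alpha{5N}\Big(\mathbb E\,m'-\frac{20\sqrt N}\alpha-1\Big).$$
The theorem follows from (11). ∎

### A.6 Proof of Proposition 1

We use the copying representation of preferential attachment (Kumar et al., 2000). Condition on the features and labels, so that $\chi$ is a fixed function. Each present node stores only the names of its $r$ targets.

To draw one target, $v$ repeats the following trial until it succeeds.

1. Draw one of the $N$ nodes uniformly, and fail if it is absent.
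2. Propose the drawn node with probability $a/(a+r)$, and each of its targets with probability $1/(a+r)$.
3. Accept the proposal $u$ if an independent uniform variable is at most $\chi(v,u)$.

A trial accepts $u$ with probability $(\mathrm{indeg}(u)+a)\chi(v,u)/(N(a+r))$, so the target has the required law.

Call a trial *terminal* if it draws an initial node and its uniform variable is at most $c$. A terminal trial always succeeds. Being terminal has probability in $[c^2,c]$ and does not depend on the state.

Whenever the rate-1 clock of $v$ rings, generate trials in advance up to the first terminal one, for each of the $r$ targets. Let $Z$ consist of $v$ and the drawn nodes. The law of $Z$ does not depend on the state, and the update reads and changes only states in $Z$. If $v$ is already present, the update does nothing. Grouping the rings by $Z$ defines $\lambda_Z$ and $J_Z$.

The total number $\ell$ of trials is a sum of $r$ geometric variables. Given which trials are terminal, each draw equals a given node with probability at most $1/(cN)$. The left side of (1) is therefore at most
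$$\mathbb E\big[(1+\ell/c)\,e^{3\kappa(1+\ell)}\big].$$
For small enough $\kappa=\kappa(c)$, this is bounded in terms of $r$ and $c$. ∎

## B Limitations of EdgeEx CP

EdgeEx CP takes the $\alpha$-quantile of the calibration scores with weights $1/\deg(v)$. Its coverage of the unlabelled nodes can be arbitrarily small.

Let the final graph be the disjoint union of a perfect matching on $n$ nodes and a $d$-regular graph on $(2d/\alpha+o(1))n$ nodes, where $d\ge2$ is fixed. Give the matching nodes the lowest true-label scores, for example by using the degree plus small noise. Let the edges arrive exchangeably, and predict at $T=2$.

As $n\to\infty$, the law of large numbers shows that the matching nodes have calibration weight $(1/2+o(1))n$. The other nodes have weight at least $(1/\alpha-o(1))n$. With probability tending to one, the threshold then lies above every matching score.

The unlabelled nodes consist of about $n/2$ matching nodes and $2^{-d}\cdot2dn/\alpha$ others. Their coverage is at most $4d\,2^{-d}/\alpha+o(1)$, which is arbitrarily small for large $d$. So Theorem 4 of Zargarbashi & Bojchevski (2024) does not hold for a uniformly chosen unlabelled node. The marginal guarantee of NodeEx CP under node exchangeability is unaffected.

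## C Related Works

**CP without exchangeability.** Tibshirani et al. (2019) handle covariate shift with a known likelihood ratio. Barber et al. (2023) bound the coverage gap by total variation distances, which need not be small here. Online methods (Gibbs & Candès, 2021) allow arbitrary shift but need new labels as they predict.

**CP for graphs.** The closest work is Zargarbashi & Bojchevski (2024), from which we take the idea of rescoring calibration nodes on the current graph. Clarkson (2023) calibrates on graph neighbourhoods. Lunde (2023) treats invariant selection rules and random walks on exchangeable networks. Xu et al. (2026) prove pathwise calibration on evolving graphs when each label is revealed after its prediction. Theorem 1 uses no label after time 1.

**Extrapolation.** Signed weights for predicting later discoveries go back to Good & Toulmin (1956). For independent samples the horizon is logarithmic (Orlitsky et al., 2016), and rates are studied by Polyanskiy & Wu (2019) and Eriksson (2026). Brown & Grabovsky (2024) treat the extrapolation of completely monotone functions. These works do not cover interacting arrivals with scores that depend on the later graph.

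**Techniques.** Lemma 1 adapts Bang's (1953) method for quasi-analytic functions. The exponential loss of accuracy in continuation along a strip is classical (see Trefethen, 2020). Conjugating away a time-dependent perturbation comes from the theory of prethermalization (Abanin et al., 2017). We apply it to a generating function whose variables are later evaluated at the final state. Doty (2014) proves a related obstruction to timers in chemical reaction networks. The delay in Theorem 2 resembles the junta construction of Gąsieniec & Stachowiak (2018).
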